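\documentclass[12pt, reqno]{amsart}
\usepackage{amssymb,amsthm,amsfonts,amsmath}
\newcommand{\prob}{{\mathbb P}}
\newcommand{\ex}{{\mathbb E}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\bn}{{\bf n}}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}

\begin{document}

\title{Species Sampling Models that Count the Singletons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We construct a two-parameter family of exchangeable partitions whose updating rule is a ratio of quadratic polynomials and involves the number of species seen once. Its probability of a new species is almost surely within $O(1/n)$ of the Good--Turing estimate. There are two converse results. If three species of positive frequency can occur, and the probability of a new species depends only on the sample size, the number of species and the counts of rare species, then the partition is a Gibbs partition with dust. If, moreover, dust can coexist with arbitrarily many species of positive frequency, then the rule is rational only for polynomial modifications of the new family, up to a component with at most one such species.
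\end{abstract}

\section{Introduction}
\noindent
An exchangeable partition of $\mathbb N$ can be specified by a rule which places balls $1,2,\dots$ in boxes, one ball at a time (we refer to \cite{CSP} for background). Suppose $n$ balls occupy $k$ boxes, with counts $n_1,\dots,n_k$. In the Ewens--Pitman partition $\Pi^{\alpha,\theta}$ the next ball joins box $i$ with probability $(n_i-\alpha)/(n+\theta)$, and opens a new box with probability $(\theta+k\alpha)/(n+\theta)$. Gnedin \cite{Gn} found a second family with an elementary rule, in which the probability of a new box is $(k^2-\gamma k+\zeta)/(n^2+\gamma n+\zeta)$. Both are {\it Gibbs partitions} \cite{GP}. This means that the probability of a particular allocation (the EPPF) has the form
\begin{equation}\label{gibbs}
p(n_1,\dots,n_k)=v_{n,k}\prod_{i=1}^k(1-\alpha)_{n_i-1},
\end{equation}
where $(a)_i$ is the rising factorial and $\alpha\in[-\infty,1)$ is the {\it genus}; for $\alpha=-\infty$ the product is replaced by $1$. Gnedin asked whether other Gibbs partitions have weights $v_{n,k}$ of the same product form. The answer is negative \cite[Lemma 5.2]{Boundary}.

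A Gibbs rule ignores the statistic on which the classical theory of species sampling rests. This is the number $m$ of {\it singletons}, or boxes with one ball, and the Good--Turing estimate \cite{Good} of the probability of a new species is $m/n$. Rules depending on $m$ do appear if a Gibbs partition is diluted with {\it dust}, that is, with balls which stay alone forever. Camerlenghi, Corradin and Ongaro \cite{CCO} studied this construction for a fixed proportion of dust. Their formulas involve a sum over the unknown number of dust balls among the singletons, so the simplicity of the rule is lost.

Thus there are two questions. Which exchangeable partitions predict new species from the counts of rare ones? Can this be done by an elementary rule?

In Sections \ref{S2}--\ref{S4} we construct a family with such a rule, and find its mixture representation. One member comes from the positive excursions of Brownian motion. In Section \ref{S5} we answer the first question for partitions which can have three infinite boxes: adding dust to a Gibbs partition is the only possibility. The case where only $n$ and $k$ are used was raised in \cite{Nacu}, and the corresponding characterization of Gibbs partitions is stated in \cite[Proposition 1]{DB}; see \cite{BBFT} for related postulates. In Section \ref{S6} we find all rational rules, of arbitrary degree, under the assumption that dust can coexist with arbitrarily many infinite boxes. The genus is then necessarily $1/2$, and the rule is derived from the new family.

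\section{Construction of the partition}\label{S2}
\noindent
Call a box {\it repeated} if it holds at least two balls, and let $j=k-m$ be the number of repeated boxes. We call $(n,k,j)$ the {\it state} of the allocation. Fix $\theta>-1/2$ and $\gamma>0$. Ball $1$ opens a box, and in state $(n,k,j)$ ball $n+1$ is placed
\begin{itemize}
\item[(O)] in a given {\it repeated} box, of size $n_i$, with probability
$$\frac{n_i-1/2}{n+\theta},$$
\item[(S)] in a given {\it singleton} box with probability
$$\frac{j/2+\gamma}{(n+\theta)(k+j+2\theta+2\gamma)},$$
\item[(N)] in a {\it new} box with probability
$$\nu_n=\frac{(k+2\theta)(k+\theta+\gamma)}{(n+\theta)(k+j+2\theta+2\gamma)}.$$
\end{itemize}
The probabilities in (O) add up to $(n-k+j/2)/(n+\theta)$. Hence the total is $1$, by the identity
\begin{equation}\label{ident}
(k-j)(j/2+\gamma)+(k+2\theta)(k+\theta+\gamma)=(k-j/2+\theta)(k+j+2\theta+2\gamma).
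\end{equation}
Multiplying the transition probabilities gives
$$
p(n_1,\dots,n_k)=\frac{(1+2\theta)_{k-1}(1+\theta+\gamma)_{k-1}(2\gamma)_j}{(1+\theta)_{n-1}(1+2\theta+2\gamma)_{k+j-1}}\prod_{i=1}^k(1/2)_{n_i-1}.
$$
This is symmetric in the counts, so the rule defines an exchangeable partition, which we denote $\Pi_{\theta,\gamma}$. The factor in front of the product is a constant multiple of
\begin{equation}\label{H}
H_{\theta,\gamma}(n,k,j):=\frac{U_{\theta,\gamma}(k,j)}{\Gamma(n+\theta)},\qquad
U_{\theta,\gamma}(k,j):=\frac{\Gamma(k+2\theta)\Gamma(k+\theta+\gamma)\Gamma(j+2\gamma)}{\Gamma(k+j+2\theta+2\gamma)}.
\end{equation}
As $\gamma\to\infty$ the rule becomes that of $\Pi^{1/2,\theta}$.

\section{Mixture representation and the number of singletons}\label{S3}
\noindent
By Kingman's theorem, every box of an exchangeable partition of $\mathbb N$ either has a positive frequency or consists of one ball. Let $J\le\infty$ be the number of boxes of the first kind, and let $D$ be the total frequency of the others, which form the dust.

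We speak of a {\it Gibbs partition with dust}, of genus $\alpha$, if given $D<1$ the partition of the non-dust balls has the form \eqref{gibbs}, with weights $v_{n,k}(D)$ which may depend on $D$. Summing over the number of singletons which are not dust, we see that the EPPF is then $V(n,k,j)\prod_i(1-\alpha)_{n_i-1}$, where
\begin{equation}\label{V}
V(n,k,j)=\sum_{i=0}^m\binom mi\,\ex\left[D^{m-i}(1-D)^{n-m+i}\,v_{n-m+i,\,j+i}(D)\right]
\end{equation}
and $v_{0,0}=1$. The addition rule for the EPPF reads
\begin{equation}\label{rec}
V(n,k,j)=\ell\, V(n+1,k,j)+(1-\alpha)m\,V(n+1,k,j+1)+V(n+1,k+1,j),
\end{equation}
with $\ell=n-m-\alpha j$. For $\alpha=-\infty$ the first two coefficients are $\ell=j$ and $m$. Induction on $m$ in \eqref{rec} gives the following uniqueness property, for each $j_0\ge1$.
\begin{itemize}
\item[(U)] The values $V(n,j,j)$ for $j\ge j_0$, $n\ge 2j$ determine $V$ linearly at all states with $j\ge j_0$.
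\end{itemize}

A Gibbs partition of genus $1/2$ without dust is a mixture of the one-box partition and the partitions with weights
\begin{equation}\label{herm}
v_{n,k}[\lambda]=\frac{2^{n-k}\lambda^{k-1}}{\Gamma(2n-k-1)}\int_0^\infty s^{2n-k-2}e^{-s^2/2-\lambda s}\,ds\qquad(n\ge2),
\end{equation}
where $0<\lambda<\infty$. Under \eqref{herm} the number of boxes is almost surely asymptotic to $\lambda\sqrt{2n}$, and asymptotically half of them are singletons. See \cite{GP, PK, CSP} for these facts.

\begin{theorem}\label{T1}
$\Pi_{\theta,\gamma}$ is a Gibbs partition with dust, of genus $1/2$. The dust $D$ has the ${\rm beta}(\theta+1/2,\gamma)$ distribution, and the other balls are partitioned according to \eqref{herm} with $\lambda=\sqrt{2DG}$, where $G$ is an independent ${\rm gamma}(\gamma+1/2)$ variable.
\end{theorem}

\begin{proof}
The density of $(D,G)$ is proportional to
$$f_{\theta,\gamma}(t,w):=t^{\theta-1/2}(1-t)^{\gamma-1}w^{\gamma-1/2}e^{-w},\qquad 0<t<1,\ w>0.$$
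We claim that for $n\ge2j\ge2$
\begin{equation}\label{mom}
\iint(1-t)^n\,v_{n,j}[\sqrt{2tw}\,]\,f_{\theta,\gamma}(t,w)\,dt\,dw=c(\theta,\gamma)\,H_{\theta,\gamma}(n,j,j),
\end{equation}
with $c(\theta,\gamma)\ne0$. Substitute $u^2=2t(1-t)w$, and replace $s$ by $s/\sqrt{1-t}$ in \eqref{herm}. The left side becomes a constant times $2^{n-j}I(1)/\Gamma(2n-j-1)$, where
$$I(T)=\int_0^T\!\!\int_0^\infty\!\!\!\int_0^\infty \frac{u^{j+2\gamma-1}s^{2n-j-2}\,t^{\theta-\gamma-1}}{\sqrt{T-t}}
\exp\Big(-\frac{u^2}{2t}-\frac{(s+u)^2}{2(T-t)}\Big)\,ds\,du\,dt.$$
By scaling, $I(T)=T^{n+\theta-1}I(1)$. Integrate against $e^{-T/2}dT$. The convolution in $t$ factors, and we obtain
$$2^{n+\theta}\Gamma(n+\theta)I(1)=2\sqrt{2\pi}\;\Gamma(2n-j-1)\int_0^\infty u^{j+\theta+\gamma-1}e^{-u}K_{\theta-\gamma}(u)\,du,$$
with $K$ the modified Bessel function. By \cite[6.621.3]{GR} the last integral equals
$$\sqrt\pi\;2^{-j-\theta-\gamma}\,\frac{\Gamma(j+2\theta)\Gamma(j+2\gamma)}{\Gamma(j+\theta+\gamma+1/2)}.$$
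So the left side of \eqref{mom} is a constant multiple of
\begin{equation}\label{face}
\frac{4^{-j}\,\Gamma(j+2\theta)\Gamma(j+2\gamma)}{\Gamma(n+\theta)\Gamma(j+\theta+\gamma+1/2)},
\end{equation}
and the duplication formula gives \eqref{mom}.

By (U), the EPPFs of $\Pi_{\theta,\gamma}$ and of the mixture are proportional on allocations with $j\ge1$. The factor is $1$, because in both models the probability of $j=0$ tends to zero. For the mixture this follows from $D<1$, and for $\Pi_{\theta,\gamma}$ from $H_{\theta,\gamma}(n,n,0)=O(n^{-\gamma})$.
\end{proof}

The same computation proves \eqref{mom}, with absolute convergence, for arbitrary complex $\theta,\gamma$ once $j$ is large enough.

To compare (N) with the Good--Turing estimate, write it as
$$(n+\theta)\nu_n=m+\theta-\gamma+\frac{(j+2\gamma)(j+\theta+\gamma)}{k+j+2\theta+2\gamma}.$$
Theorem \ref{T1} gives $k\sim Dn$ and $j^2\sim D(1-D)Gn$. Therefore
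$$(n+\theta)\nu_n-m\to\theta-\gamma+(1-D)G\qquad\text{a.s.},$$
and in particular $\nu_n=m/n+O(1/n)$.

\section{The case $\gamma=\theta+1/2$}\label{S4}
\noindent
Toss a fair coin for each box of $\Pi^{1/2,\theta}$, and on tails break the box into singletons. An allocation with $j$ repeated boxes and no singletons now has $2^{-j}$ times its Ewens--Pitman probability. Up to a constant, this is what \eqref{face} gives for $\gamma=\theta+1/2$. By the addition rule and the normalization argument above, the resulting partition is $\Pi_{\theta,\theta+1/2}$.

For $\theta=0$ the coins can be taken to be the signs of Brownian excursions \cite{CSP}. Sample a Brownian path at independent uniform times in $[0,1]$, and put two balls in one box if their times fall in the same {\it positive} excursion. This partition has the rule
$$\nu_n=\frac{k(2k+1)}{2n(k+j+1)},$$
and the law of $D$ is L\'evy's arcsine law. The Brownian bridge gives $\theta=1/2$, with $D$ uniform.

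\section{Rules based on rare species}\label{S5}
\noindent
The next result shows that dust is not an accident of our construction. Nothing is assumed in it about the way a ball chooses among the old boxes.

\begin{theorem}\label{T2}
Let $\Pi$ be an exchangeable partition of $\mathbb N$ with $\prob(J\ge3)>0$, and let $r\ge1$. The probability of a new box is a function of $n$, $k$ and the numbers of boxes of sizes $1,\dots,r$ if and only if $\Pi$ is a Gibbs partition with dust. It is then a function of $n,k,m$ alone.
\end{theorem}

In particular, if $\prob(J\ge3)>0$ and there is no dust, such a rule cannot use the counts of rare species at all. The proof reduces the problem to a neutrality property of the kind known to characterize Dirichlet laws \cite{DR}.

\begin{proof}
Sufficiency and the last assertion follow from \eqref{V}. For necessity, consider $j\ge2$ with $\prob(J\ge j)>0$. Let $M_j$ be the mean measure of ordered $j$-tuples of frequencies of distinct infinite boxes. Write such a tuple as $su$, where $s\in(0,1]$ is its sum and $u$ lies in the open simplex. For $\bn=(n_1,\dots,n_j)$ with all $n_i\ge2$ and with sum $|\bn|$,
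$$p(\bn)=\int s^{|\bn|}u^{\bn}\,dM_j,\qquad u^\bn:=\prod u_i^{n_i}.$$
Call $\bn$ {\it large} if all $n_i>r$.

We shall use the following remark twice. Let $\chi$ be a nonzero measure on pairs $(s,u)$ such that the sequences $N\mapsto\int s^Nu^\bn d\chi$, $N\ge|\bn|$, are finite and proportional to one another for all large $\bn$. Then $\chi$ is a product measure. Indeed, a measure on $(0,1]$ is determined by its moments of high order. So the $s$-marginals of the measures $u^\bn\chi$ are proportional, and it remains to approximate by polynomials in $u$.

For large $\bn$ the hypothesis says that
$$\int s^{|\bn|+1}u^\bn\, dM_j=c_j(|\bn|)\int s^{|\bn|}u^\bn\, dM_j .$$
Expanding $u^\bn(u_1+\dots+u_j)^{N-|\bn|}$ shows that $|\bn|$ can be replaced here by any $N\ge|\bn|$. Hence $M_j=\mu_j(ds)\,\sigma_j(du)$.

Next, with $e_i$ the unit vectors, the addition rule gives
$$p(\bn,2)=p(\bn,1)-p(\bn,1,1)-\sum_{i=1}^jp(\bn+e_i,1).$$
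For large $\bn$, each of the three terms on the right is a function of $|\bn|$ times $\int u^\bn d\sigma_j$, by the hypothesis and because $\sum u_i=1$. Suppose $\prob(J\ge j+1)>0$, and write a point of the next simplex as $(su,1-s)$. Then
$$\int s^{N}u^\bn(1-s)^2\,d\sigma_{j+1}=c'_j(N)\int u^\bn\, d\sigma_j$$
for $N=|\bn|$, and as before for all $N\ge|\bn|$. By the remark, $\sigma_{j+1}$ is a product in these coordinates, with $u$-factor $\sigma_j$.

It follows by induction on $j$ that, when all counts are at least $2$, the ratio
$$Q(a,b):=\frac{p(a+1,b,n_3,\dots,n_j)}{p(a,b+1,n_3,\dots,n_j)}$$
depends only on $a$ and $b$. Taking $j=3$ and using symmetry, we get $Q(a,b)Q(b,c)=Q(a,c)$. So $Q(a,b)=h(a)/h(b)$ with $h>0$. Thus $p(\bn)$ is a function of $(|\bn|,j)$ times $\prod\omega(n_i)$, where $\omega(a+1)=h(a)\omega(a)$.

Since $M_2$ is a product, $[p(a+1,b)+p(a,b+1)]/p(a,b)$ depends only on $a+b$. The same is then true of $h(a)+h(b)$, so $h$ is affine. Up to a factor, either $h=1$ or $h(a)=a-\alpha$ with $\alpha<2$. These moments identify $\sigma_j$. In the first case it is a point mass at the centre, and we put $\alpha=-\infty$. In the second it is a multiple of $\prod u_i^{-\alpha-1}du$, and $\int s^3u_1^2u_2\,dM_2\le1$ forces $\alpha<1$.

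Consequently $\int s^{|\bn|}u^\bn dM_j$ is a function of $(|\bn|,j)$ times $\prod(1-\alpha)_{n_i-1}$ for all counts $n_i\ge1$. This also holds, trivially, if $j=1$ or $M_j=0$. The integral is the probability that the first $|\bn|$ balls avoid the dust and form a given partition with counts $\bn$. It equals $\ex[(1-D)^{|\bn|}p^*(\bn\,|\,D)]$, where $p^*$ is the conditional EPPF of the non-dust balls.

Summing over the placements of $i$ further non-dust balls preserves the product form. So $\ex[(1-D)^{|\bn|+i}p^*(\bn\,|\,D)]$ has this form for every $i\ge0$. By uniqueness in the moment problem, $p^*(\,\cdot\,|\,D)$ has the form \eqref{gibbs} almost surely on $\{D<1\}$.
\end{proof}

\section{General rational rules and the new family}\label{S6}
\noindent
For a Gibbs partition with dust, consider the three probabilities of placing the next ball in some repeated box, in some singleton box, and in a new box. We call the rule {\it rational} if there are polynomials $Q,Q_1,Q_2,Q_3$ in $n,k,j$ such that, at all states with $j$ sufficiently large, $Q\ne0$ and these probabilities are $Q_1/Q$, $Q_2/Q$, $Q_3/Q$. We assume that
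\begin{equation}\label{hyp}
\prob(D>0,\ J\ge j)>0\qquad\text{for every } j.
\end{equation}
If \eqref{hyp} fails, then either $J$ is bounded, or by \eqref{V} the rule for large $j$ is an ordinary Gibbs rule.

\begin{theorem}\label{T3}
A Gibbs partition with dust which satisfies \eqref{hyp} has a rational rule if and only if its genus is $1/2$ and, on the event $\{J=\infty\}$, we have $D>0$ and the pair $(D,\lambda^2/(2D))$ has a density
\begin{equation}\label{tilt}
f_{\theta,\gamma}(t,w)\,P(t,(1-t)w)
\end{equation}
for some real $\theta,\gamma$ and some polynomial $P$.
\end{theorem}

In genus $1/2$ the complement of $\{J=\infty\}$ is $\{J\le1\}$, which does not affect the rule for $j\ge2$.

For sufficiency, note that raising $\theta$ or $\gamma$ by $1$ multiplies $f_{\theta,\gamma}$ by $t$ or by $(1-t)w$, respectively. So by \eqref{mom} and (U), for large $j$ the function $V$ is a finite linear combination of the $H_{\theta+a,\gamma+b}$ with integers $a,b\ge0$. Such a combination is a polynomial times a single quotient of gamma functions. The polynomial does not vanish at the states, since $V>0$. Hence the rule is rational.

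The rest of the section proves necessity.

\subsection*{Hypergeometric form}
We use the coordinates $X=(x,y,z)=(n-k-j,\,j,\,k)$, in which the three moves are the unit vectors $e_1,e_2,e_3$. Put $e_0=0$. Then $n=x+y+z$, $m=z-y$, and $\ell=x+(2-\alpha)y$ for finite $\alpha$. The states with $j\ge1$ are the lattice points with $y\ge1$ of the cone
$$\mathcal C=\{x,y,m\ge0\},$$
and $V$ is positive at all of them.

The ratios $R_i=V(X+e_i)/V(X)$ are given for large $j$ by rational functions. Since $Q_2=0$ when $m=0$, the function $R_2$ has no pole along the plane $m=0$.

The Ore--Sato theorem (\cite[Theorem 10]{AP}, \cite[Theorem 7]{CK}) can be stated as follows. Nonzero rational functions satisfying $R_i(X)R_l(X+e_i)=R_l(X)R_i(X+e_l)$ have the form $R_i=H(X+e_i)/H(X)$, where
\begin{equation}\label{OS}
H(X)=f(X)\,\kappa_1^x\kappa_2^y\kappa_3^z\prod\Gamma(L(X)+c)^{\pm1}.
\end{equation}
Here $f$ is rational, the product is finite, and the $L$'s are linear forms with integer coefficients $L_i=L(e_i)$. Our meromorphic function $H$ satisfies \eqref{rec}, and we are free to multiply it by a $\Z^3$-periodic factor.

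By the multiplication and reflection formulas, we may take each $L$ primitive and use only one of the two orientations $\pm L$, whichever we prefer. Let $\delta_L$ be the sum of the exponents attached to $L$; it changes sign with the orientation. The leading homogeneous part of $R_i$ is
\begin{equation}\label{horn}
\rho_i=\kappa_i\prod_L L^{\delta_LL_i}.
\end{equation}

We control the poles by looking at an extreme one, a standard device for difference equations (compare \cite{KS}).

\begin{lemma}
Let $W$ of the form \eqref{OS} satisfy $\sum_{i=0}^3T_i(X)W(X+e_i)=0$ with rational $T_i$. Let $Z$ be an irreducible polar surface of $W$, and let $\varphi$ be a real linear form whose zeros in $\Z^3$ are exactly the translations preserving $Z$. Suppose that $Z+v$ is not polar for $v\in\Z^3$ with $\varphi(v)>0$. Let $I$ be the set of indices minimizing $\varphi(e_i)$, and put $Y=Z-e_i$ for $i\in I$. If no $T_i$ has a pole along $Y$, then neither has $\sum_{i\in I}T_i(X)W(X+e_i)$. In particular, if $I=\{i\}$ then $T_i$ vanishes on $Y$.
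\end{lemma}

\begin{proof}
For $l\notin I$ the surface $Y+e_l=Z+e_l-e_i$ is not polar.
\end{proof}

The translations preserving an algebraic surface form a saturated sublattice, so a form $\varphi$ with the required zeros exists. If $Z$ has finitely many polar translates, one of them is extreme for $\varphi$ and one for $-\varphi$. The poles produced by factors $\Gamma(L+c)$ always have an extreme member for $\varphi=L$.

\subsection*{Degrees}
We show that $\alpha$ is finite and that $\rho_1,\rho_2,\rho_3$ have degrees $-1,-1,0$. By \eqref{OS}, the total degree of $R_1$ equals its degree in $x$, and the total degree of $R_3$ equals its degree in $z$.

The probability that the next $i$ balls all fall in the present repeated boxes is a moment sequence in $i$, hence log-convex. So $\ell R_1$ is nondecreasing in $x$. Being bounded, it has degree $0$ in $x$. For $\alpha=-\infty$ the probability $yR_1$ would then have total degree $1$, which is impossible. Thus $\alpha$ is finite and $\deg R_1=-1$.

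By \eqref{hyp}, the probability that the next $i$ balls all open new boxes decays at most exponentially. Hence $\deg R_3=0$. Termwise comparison in \eqref{V} gives
\begin{equation}\label{mono}
R_2\le R_1,
\end{equation}
so $\deg R_2\le-1$.

Now apply the lemma to $H$, with $T=(-1,\ell,(1-\alpha)m,1)$. We get:
\begin{equation}\label{tie}
\text{if $\delta_L>0$, the minimum of $0,L_1,L_2,L_3$ is attained at least twice.}
\end{equation}
Indeed, $H$ then has polar planes $L={\rm const}$. The case $I=\{1\}$ would require $L$ proportional to $\ell$, but then $L_1$ is not the minimum. The case $I=\{2\}$ would require $Y=\{m=0\}$, and $R_2$ would have a pole there.

Suppose $\deg R_2<-1$, so that $\ell\rho_1+\rho_3=1$. Orient the forms in \eqref{horn} so that $\delta_L>0$. By \eqref{tie} none of them is a negative multiple of $\ell$. Comparing orders along $L=0$, we see that $L_1=L_3$ if either is negative, and that otherwise $L_1L_3=0$. Clearing denominators gives an identity of homogeneous polynomials
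$$\ell\,A(x,y)+B(z,y)=C(x+z,y),$$
where every linear factor of $C$ involves $x+z$. Applying $\partial_x\partial_z$ shows that $C$ is linear. So, up to a common factor, $B=z+by$ and $C=x+z+(2-\alpha+b)y$. For these two forms \eqref{tie} says $b\ge0$ and $2-\alpha+b\le1$, which contradicts $\alpha<1$. Thus $\deg R_2=-1$, and
\begin{equation}\label{lead}
\ell\rho_1+(1-\alpha)m\rho_2+\rho_3=1.
\end{equation}

\subsection*{The dust survives in the leading order}
Define three rational functions on the projective plane of directions,
$$F=(x+y)\rho_1,\qquad q=\rho_2\rho_3/\rho_1,\qquad t=\rho_3-q.$$
By \eqref{mono} and \eqref{lead}, at generic points of $\mathcal C$ we have
\begin{equation}\label{bounds}
0\le t<1,\qquad 0<q/(t+q)\le1.
\end{equation}

We claim that $t\not\equiv0$. Suppose otherwise, so that $\rho_2=\rho_1$. Fix a large $j$ such that $f$ has neither a zero nor a pole along $y=j$, and put
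$$\pi(N,m)=\binom{N+m}m\,\Gamma(N-\alpha j)\,V(N+m,\,j+m,\,j).$$
Up to factors polynomial in $n=N+m$, this is the probability of seeing $m$ singletons, $j-1$ boxes of size two and one further box. So $\pi$ is polynomially bounded.

Let $n\to\infty$ with $m/n\to u$. By \eqref{OS},
$$\frac{\pi(N+1,m)}{\pi(N,m)}\to a(u):=\rho_1(1-u,0,u),\qquad
\frac{\pi(N,m+1)}{\pi(N,m)}\to b(u):=\frac{\rho_3(1-u,0,u)}u,$$
locally uniformly in $(0,1)$ outside a finite set. By \eqref{lead}, $(1-\alpha u)a+ub=1$. Hence the nonnegative rational functions $a,b$ are continuous on $(0,1)$, and they are nowhere both equal to $1$.

Choose $u_0\in(0,1)$ in the support of $D$ on $\{J\ge j\}$, and take $u\ne u_0$ close to $u_0$. Starting from $m/n\approx u$, we can make a number of order $|u-u_0|n$ of steps along one coordinate, each multiplying $\pi$ by at least a fixed factor greater than $1$. The polynomial bound therefore implies
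$$\limsup n^{-1}\log\pi\le-c\,|u-u_0|$$
with $c>0$ independent of $u$.

On the other hand, in every extreme dust-free Gibbs partition of finite genus, the largest frequency exceeds $1-\varepsilon$ with positive probability \cite{GP, PK}. So with positive probability $J\ge j$, the dust is near $u_0$, and one frequency is near $1-u_0$. The binomial estimate gives
$$\liminf n^{-1}\log\pi\ge-C(u-u_0)^2.$$
The two bounds are incompatible for $u$ near $u_0$, and the claim is proved.

\subsection*{The leading order}
By \eqref{horn} the matrix $(\partial_l\log\rho_i)$ is symmetric. Euler's identity for homogeneous functions then gives $x\,d\log\rho_1+y\,d\log\rho_2+z\,d\log\rho_3=-dx-dy$, that is,
\begin{equation}\label{gauss}
(x+y)\,d\log F+y\,d\log q+m\,d\log(t+q)=0.
\end{equation}
Thus the direction is a logarithmic normal to the image of $(F,q,t+q)$. This is the point of view of Kapranov \cite{Kap} and Huh \cite{Huh} on maps of the form \eqref{horn}. We rewrite \eqref{gauss} and \eqref{lead} as
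\begin{equation}\label{pde}
dF=-A\,dq-B\,dt,\qquad F+(1-\alpha)qA=1-t-q,
\end{equation}
where now $B=m\rho_1/\rho_3$ and $A=B+y\rho_1/q$. Note that $A>0$ at generic points of $\mathcal C$.

Let $\partial=\ell\rho_1\partial_x+(1-\alpha)m\rho_2\partial_y+\rho_3\partial_z$. Differentiating \eqref{lead} in $x,y,z$ and using the symmetry, we find
$$\partial\log\rho_1=-\rho_1,\quad \partial\log\rho_2=(1-\alpha)\rho_2-(2-\alpha)\rho_1,\quad \partial\log\rho_3=-(1-\alpha)\rho_2.$$
Hence $\partial t=0$ and $\partial q=-(1-\alpha)\rho_1q\neq0$. So $q$ is not constant, and $t$ is either constant or algebraically independent of $q$.

In both cases $F$ is an algebraic function of $(t,q)$ which solves $F-(1-\alpha)qF_q=1-t-q$. For $\alpha=0$ the solutions contain the term $q\log q$, so $\alpha\ne0$ and
\begin{equation}\label{F}
F=1-t-q/\alpha+C(t)\,q^\beta,\qquad \beta=1/(1-\alpha).
\end{equation}
If $C\ne0$, algebraicity forces $\beta=a/b$ with coprime positive integers $a\ne b$.

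\medskip\noindent{\it The function $t$ is not constant.}
Suppose it is, so that $0<t<1$. Write $q=\tau^b$ and $q^\beta=\tau^a$, taking $\tau=q$ and $b=1$ if $C=0$. Then $\tau$ is a rational function of $(q,F)$, hence of the direction. By \eqref{gauss}, a generic level set of $\tau$ is the line on which the differential in \eqref{gauss} vanishes at that value of $\tau$.

For a generic direction, regard this differential as a form on the $\tau$-sphere. It has simple poles at the zeros and poles of $F$, $q$, $t+q$. Its zeros are simple and move with the direction, because $d\log q$ has no zeros. A generic direction lies on only one level set, so the form has exactly one zero, and therefore three poles.

These poles include $0$, $\infty$ and the roots of $\tau^b=-t$. Thus $b=1$. Since $F=1-t>0$ at $q=0$, the polynomial $F$ is a positive multiple of a power of $t+q$. This contradicts $F_q=-A<0$ in $\mathcal C$.

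\medskip\noindent{\it A limit principle.}
Now $t$ and $q$ are independent. The partial derivatives $-A,-B$ of $F$ belong to the field ${\mathbb C}(t,q,F)$, and
\begin{equation}\label{inv}
(x+y:y:m)=\big(F:q(A-B):(t+q)B\big).
\end{equation}
So the plane of directions is birational to the algebraic surface formed by all branches of \eqref{F}.

Consider a two-parameter family on this surface with Puiseux expansions
$$(F,\,q,\,t+q)\sim\big(\varepsilon^{a_1}f_1(\tau),\,\varepsilon^{a_2}f_2(\tau),\,\varepsilon^{a_3}f_3(\tau)\big),\qquad\varepsilon\to0.$$
By \eqref{gauss}, the point $(x+y:y:m)$ tends to the point orthogonal to the vectors $(a_i)$ and $(f_i'/f_i)$, provided these are independent. If the limit varies with $\tau$, it runs over a line. For generic $\tau$, every rational function on the plane then tends to its value, finite or infinite, at the limit point. This has two consequences.
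\begin{itemize}
\item[(a)] If $t$ or $q/(t+q)$ tends to infinity, the line cannot contain a segment of directions from $\mathcal C$, by \eqref{bounds}.
\item[(b)] If the limit point is rational in $\tau$, and the limits of some rational functions determine $\tau$, then the limit point is a M\"obius function of $\tau$.
\end{itemize}
We apply the principle four times.

\medskip\noindent{\it First limit: $t+q\to0$ with $t$ fixed.}
Let $F_0(t)$ be the limit of any branch of $F$. If $F_0\not\equiv0$, the limit point has $m=0$ and $y/(x+y)=-tF_0'/F_0$. By (a) this ratio is constant. So on {\it every} branch $F_0$ is a monomial, possibly zero.

Since $1-t+t/\alpha$ is not a monomial, $C\ne0$. Fix a branch, and let $F_0=ct^e$ on it, with $e$ rational. In terms of $u=-q/t$,
\begin{equation}\label{F2}
F=1-u^\beta-t\,\Psi(u)+c\,u^\beta t^e,\qquad \Psi(u)=1-\frac u\alpha+\frac{1-\alpha}\alpha\,u^\beta.
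\end{equation}

\medskip\noindent{\it Second limit: $t\to0$ with $u=\tau^b$, $u^\beta=\tau^a$ fixed.}
Suppose $c=0$ or $e\ge0$. Then $F\to1-\kappa u^\beta$, where $\kappa=1-c$ if $e=0$, and $\kappa=1$ otherwise. The limit point satisfies
$$y+m=0,\qquad\frac y{x+y}=\frac{\kappa\beta\,\tau^a(1-\tau^b)}{1-\kappa\tau^a}.$$
If $\kappa\ne0$, the limits of $F$ and $q/(t+q)$ determine $\tau$. The displayed function has a zero of order $a$ at $0$ and a pole of order $b$ at $\infty$. So (b) gives $a=b=1$, which is excluded. We conclude that either $c=1$ and $e=0$, or $c\ne0$ and $e<0$.

If $b>1$, there is a branch with $u^\beta=\zeta\ne1$ at $u=1$. On this branch
$$F_0=(1-\zeta)\big(1+t(1-\alpha)/\alpha\big)+c\,\zeta t^e,$$
which in neither case is a monomial. Hence $\beta$ is an integer, and $\beta\ge2$.

\medskip\noindent{\it Third limit: $t\to\infty$ with $u$ fixed.}
Here $F\sim-t\Psi(u)$, the value of $q/(t+q)$ determines $u$, and the limit point satisfies
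$$n=0,\qquad \frac y{x+y}=-u-u(1-u)\frac{\Psi'(u)}{\Psi(u)}.$$
This function has a pole at infinity, and a pole at each zero of $\Psi$ other than $1$. By (b) there are no such zeros. The zero of $\Psi$ at $1$ is exactly double, so $\beta=2$. That is, $\alpha=1/2$ and $\Psi=(1-u)^2$.

\medskip\noindent{\it Fourth limit: exclusion of $e<0$.}
Let again $t\to\infty$, now with $q\sim-t$.

If $e\le-1$, keep $t+q=\tau$ fixed. Then $tF$ tends to $2\tau-\tau^2$, plus $c$ if $e=-1$. The limit point runs over the line $x=0$, which bounds $\mathcal C$.

If $-1<e<0$, take $t+q=\tau\, t^{(1+e)/2}$. Then $F\sim t^e(c-\tau^2)$. The limit point runs over the line $ex+(1+e)(y+m/2)=0$, which crosses $\mathcal C$. Both cases contradict (a).

\medskip
We are left with $F=1-(t+q)^2/t$. Inverting \eqref{inv} for this $F$ gives
\begin{equation}\label{rho}
\rho_1=\frac1n,\qquad\rho_2=\frac y{n(y+z)},\qquad\rho_3=\frac{z^2}{n(y+z)}.
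\end{equation}

\subsection*{The poles}
The functions \eqref{rho} are the exact ratios of $H_{0,0}$. Hence $W=H/H_{0,0}$ can be taken in the form \eqref{OS} with all $\kappa_i=1$ and all $\delta_L=0$. It satisfies the equation of the lemma with
$$T=(-1,\ \ell\rho_1,\ m\rho_2/2,\ \rho_3).$$
For each $L$, either the gamma factors cancel modulo integer shifts and leave a rational function, or they produce infinitely many poles in each of the two orientations.

We claim that every polar surface of $W$ is a plane on which one of $n,y,z,y+z$ is constant. To any other polar surface $Z$ the lemma applies both with $\varphi$ and with $-\varphi$, after passing to a translate and, if needed, changing the orientation.

If $Z$ is parallel to $\ell=0$ or to $m=0$, the values $\varphi(e_i)$ are proportional to $(0,1,3/2,0)$ or to $(0,0,-1,1)$. One choice of sign gives $I=\{2\}$, respectively $I=\{3\}$, and the corresponding $T_i$ does not vanish on $Y$. This is impossible.

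In the remaining cases no $T_i$ vanishes on $Y$, so both the minimum and the maximum of the $\varphi(e_i)$ are attained twice. Then $Z$ is parallel to $x+y=0$ or to $x+z=0$, and we can take $I=\{0,i\}$ with $i=3$ or $i=2$, respectively. The lemma gives $T_i(X)W(X+e_i)/W(X)=1$ on $Y$. Going to infinity along $Y$, we find that $T_3=1$ on $x+y=0$, or that $T_2=1$ on $x+z=0$. Both statements are false, which proves the claim.

In the original variables we now have
$$H=P(n,k,j)\,g_0(n)\,g_1(k)\,g_2(j)\,g_3(k+j),$$
where $P$ is a polynomial and each $g_i(s+1)/g_i(s)$ is rational.

\subsection*{Separation of variables}
Write \eqref{rec} as $H(n,\cdot)=(n+\mathcal L)H(n+1,\cdot)$, where
$$\mathcal LU(k,j)=\tfrac12(k-j)\,U(k,j+1)+U(k+1,j)-(k-j/2)\,U(k,j).$$
The functions $H(n,\cdot)$ span a finite-dimensional space, and this space is invariant under $\mathcal L$.

Let $\psi$ be a nonzero functional on it with $\psi\mathcal L=\theta\psi$. Then $\Gamma(n+\theta)\,\psi H(n,\cdot)$ is periodic and nonzero. Divide $H$ by one such periodic function. Since ratios of functionals of $H$ are rational in $n$, all eigenvalues $\theta$ are congruent modulo $\Z$, and all these periodic functions become constant.

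A Jordan block would give $\psi$ and $\psi'$ with $\psi'\mathcal L=\theta\psi'+\psi$. The rational function $h=\psi'H/\psi H$ would then satisfy $h(n)-h(n+1)=1/(n+\theta)$, which is impossible. Therefore $H$ is a finite sum of terms $U(k,j)/\Gamma(n+\theta)$ with $\mathcal LU=\theta U$.

We show that each such $U$ is a finite combination of the $U_{\theta,\gamma}$ from \eqref{H}, which are eigenfunctions by \eqref{ident}. Changing the $g_i$ by rational factors, write
$$U=P(k,j)\,g_1(k)\,g_2(j)\,g_3(k+j),$$
where the polynomial $P$ has no nonconstant factor depending on only one of $k$, $j$, $k+j$. The eigenvalue equation becomes
\begin{equation}\label{P}
(k-j/2+\theta)\,h_3(k+j)P(k,j)=\tfrac12(k-j)\,h_2(j)P(k,j+1)+h_1(k)P(k+1,j).
\end{equation}
Here the $h_i$ are rational, and by \eqref{rho} we have $h_1(k)\sim k^2$, $h_2(j)\sim j$, $h_3(s)\sim s$. A pole of one of the $h_i$ could not cancel in \eqref{P}. So, for some constants $a_1,a_2,b,\gamma$,
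$$h_1=(k+a_1)(k+a_2),\qquad h_2=j+b,\qquad h_3(s)=s+2\theta+2\gamma.$$

Let $d$ be the degree of $P$ in $j$. The coefficient of $j^{d+1}$ in \eqref{P} gives $b=2\gamma-d$. Restrict \eqref{P} to the line $h_3=0$. For the nonzero polynomial $P_*(k)=P(k,1-2\theta-2\gamma-k)$ we obtain
\begin{equation}\label{P*}
(k+\theta+\gamma)(k+2\theta+d)\,P_*(k)=(k+a_1)(k+a_2)\,P_*(k+1).
\end{equation}
Hence the pair $a_1,a_2$ agrees modulo $\Z$ with the pair $\theta+\gamma,\,2\theta$. After multiplying $H$ by a periodic factor, $U$ is thus a rational multiple of $U_{\theta,\gamma}$. All the functions $U$ which we meet are rational multiples of each other. So this one normalization serves for all of them, and their parameters $\gamma$ are congruent modulo $\Z$.

We can now write $U_{\theta,\gamma}=\widetilde P\,g_1g_2g_3$, where $\widetilde P$ is $(j+b)_d$ times a rational function of $k$. The function $\widetilde P$ also satisfies \eqref{P}, so its restriction $\widetilde P_*$ satisfies \eqref{P*} and is proportional to $P_*$. For a suitable constant $c$, the difference $P-c\widetilde P$, as a polynomial in $j$, is therefore divisible by $k+j+2\theta+2\gamma-1$. Thus $U-cU_{\theta,\gamma}$ is either zero or an eigenfunction of the same form with a smaller $d$. By induction on $d$,
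\begin{equation}\label{sum}
H=\sum_{a,b\ge0}c_{a,b}\,H_{\theta+a,\gamma+b},
\end{equation}
a finite sum over integers $a,b$, for some complex $\theta,\gamma$.

\subsection*{The mixing distribution}
The function \eqref{sum} is finite at all states with $j\ge j_1$, if $j_1$ is large. Since $Q\ne0$ there, $V(X)H(X+e_i)=V(X+e_i)H(X)$ for every move between such states. These states form a connected graph, so after rescaling $V=H$ on them.

By \eqref{mom} and (U), the same values of $V$ are produced by a complex mixing density of the form \eqref{tilt}. Fix an initial allocation with $j_1$ boxes of size two. The two mixing measures induce the same finite measure on its infinite continuations. A continuation determines $(D,\lambda)$ almost surely, and the initial allocation has positive probability for all $D<1$ and $\lambda>0$. So the two mixing measures coincide on $\{J=\infty\}$.

Finally, put $s=(1-t)w$. The function $t^\theta s^\gamma P(t,s)$ is real on an open set. The residues of its logarithmic differential along $t=0$ and $s=0$ are therefore real, and so are $\theta$ and $\gamma$. This completes the proof of Theorem \ref{T3}. \qed

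\section{Finitely many types}
\noindent
By Theorem \ref{T3}, the model of \cite{Gn} has no counterpart with dust: if $J<\infty$ almost surely and \eqref{hyp} holds, the rule is not rational.

For bounded $J$ there are other elementary rules, which we have not classified. For example, take Fisher's partition $\Pi^{-a,a\varkappa}$ with $\varkappa$ types, where $a>0$, and add the fixed proportion $D=a/(1+a)$ of dust. The Chu--Vandermonde formula evaluates \eqref{V} as
$$V(n,k,j)=\frac{a^k\,(\varkappa-j+1)_j\,(n-k+\varkappa+a\varkappa)_m}{(1+a)^n\,(a\varkappa)_n}.$$
The probability of a new box is then linear in the number of singletons:
$$\frac{a}{1+a}\cdot\frac{n-k+m+\varkappa+a\varkappa}{n+a\varkappa}.$$

\end{document}
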